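# A sharp fluctuation–response inequality and integrate-and-fire rigidity for spiking systems driven by Poissonian or Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary causal, stationary system that turns Poissonian shot noise, Gaussian white noise, or their sum into a spike train, assuming finite second moments. We prove a sharp inequality between three numbers: the firing rate, a weighted integral of the power spectrum, and a weighted integral of the input–output cross-spectrum. For fixed-amplitude shot noise and for Gaussian noise, the last number is given by the susceptibility. At positive rate, equality holds if and only if the system is a leaky integrate-and-fire neuron with instantaneous synapses, subtractive reset, and no refractory period. This neuron is rigid: any such system with the same input and the same three numbers has the same joint law of input and output, and thus the same nonlinear response. The deficit in the inequality also controls individual spike times. For Gaussian input, the error of predicting spikes over a fixed horizon is at most of the order of its square root, and this exponent is optimal. Lastly, for fixed-amplitude shot noise and for Gaussian noise, we determine all values that the three numbers can take.

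## I. Introduction

Neurons, neural populations, and particle counters convert a noisy drive into a sequence of identical events. Such systems are usually described by their event rate, the power spectrum of their spontaneous activity, and their susceptibility to a weak modulation of the drive. These statistics can be measured from the output alone, but they appear to be a coarse summary of a strongly nonlinear system.

For integrate-and-fire neurons, they are connected by fluctuation–response relations. Lindner [1] derived such relations for Gaussian input from the Furutsu–Novikov theorem [2]; see also [3]. Stubenrauch and Lindner [4] found the analogous cross-correlation–response relation (CRR) for shot noise. The CRR holds for any black box, but it involves the realization of the input. The fluctuation–response relations derived from it avoid the input, but they presuppose the neuron model and involve its membrane voltage. Two questions remain. What connects the fluctuations and the response of a spike train if no model is assumed? And how much do these statistics reveal about the mechanism?

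A partial answer to the first question is given by fluctuation–response inequalities of Cramér–Rao type [5], recently extended to finite frequencies [6] and to non-Markovian jump dynamics [7]. The finite-frequency bound is saturated by linear systems and does not use that the output consists of spikes. The second question has been studied within parametric models, for instance in [8].

In this paper we derive a fluctuation–response inequality (FRI) for all causal, stationary spiking systems with white input of known statistics and finite second moments. Its equality cases are exactly the leaky integrate-and-fire (LIF) neurons with instantaneous synapses, subtractive reset, and no refractory period. Three numbers therefore identify such a neuron among all competitors, whatever their hidden variables and internal noise.

The closest precedent for this rigidity that we know is Chow's theorem, by which a Boolean threshold function is determined by its mean and its input–output correlations [9]. That argument is pointwise and does not survive the feedback caused by a reset. We use instead that the LIF neuron solves a control problem. Integrate-and-fire rules have been obtained from the greedy minimization of a decoding error [10], and threshold policies are optimal in related problems of inventory control [11] and event-triggered sampling [12]. From this literature we take the method of verification by a value function, which we construct from its derivative as in [13]. Here we need global optimality and uniqueness for every threshold, with leak, one-sided impulses of fixed size, and input jumps of either sign.

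We first derive the FRI and extend it to statements on rigidity and stability. We then evaluate it for Gaussian noise and for a particle counter. Lastly, for Gaussian noise and fixed-amplitude shot noise we find the exact attainable region of the three numbers, and we discuss more general inputs. Technical lemmas are proved in the appendices.

## II. Fluctuation–response inequality

The input is

$$\eta(t)=\sum_j a_j\,\delta(t-s_j)+\sqrt{2D}\,\xi(t). \tag{1}$$

Here $s_j$ are Poisson events of intensity $\lambda\ge0$, the real amplitudes $a_j$ are i.i.d. with $\langle a^2\rangle<\infty$, and $\xi$ is standard Gaussian white noise, all mutually independent. The input has mean $m=\lambda\langle a\rangle$ and flat spectrum $\sigma^2=\lambda\langle a^2\rangle+2D$. We call it *elementary* if it is a unit-amplitude Poisson process ($\sigma^2=\lambda>0$) or purely Gaussian ($\sigma^2=2D>0$).

The output is a spike train $x(t)=\sum_i\delta(t-t_i)$, in which spikes may coincide. Its count in $(0,t]$ is $N(t)$. A *spiking system* is any joint law of $(\eta,x)$ with the following properties:

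- It is stationary, but not necessarily ergodic.
- It has $\langle N(1)^2\rangle<\infty$.
- It is causal: for every $t$, the input on $(t,\infty)$ is independent of the joint history of input and output on $(-\infty,t]$.

For example, $x$ may be one neuron, or the summed activity, of a noisy recurrent network that receives $\eta$.

We choose an arbitrary unit of time, which will play the role of the membrane time constant, and filter input and output,

$$u(t)=\int_{(-\infty,t]}ds\,e^{s-t}\eta(s),\qquad z(t)=\sum_{t_i\le t}e^{t_i-t}. \tag{2}$$

The three numbers of interest are the rate $r=\langle z\rangle$ and

$$F=\operatorname{Var}z=\int\frac{d\omega}{2\pi}\frac{S_x(\omega)}{1+\omega^2},\qquad G=2\operatorname{Cov}(z,u)=\int\frac{d\omega}{\pi}\frac{\operatorname{Re}S_{x\eta}(\omega)}{1+\omega^2}. \tag{3}$$

The spectra are Fourier transforms of covariances and include any spectral lines.

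For elementary input, $G$ is a response coefficient. Add $\varepsilon e^t\Theta(-t)$ to the Poisson intensity, or to the mean of the Gaussian noise, and keep the conditional law of $x$ given $\eta$ fixed. The likelihood ratio of the modulated input is $1+\varepsilon[u(0)-m]/\sigma^2+O(\varepsilon^2)$ in $L^2$. Hence

$$G=\sigma^2\hat\chi,\qquad \hat\chi\equiv2\,\partial_\varepsilon\langle z(0)\rangle_\varepsilon\big|_{\varepsilon=0}=\int_{0^-}^\infty d\tau\,e^{-\tau}K(\tau), \tag{4}$$

where $K$ is the linear-response function of the rate. This is an integrated form of the CRR $S_{x\eta}=\sigma^2\chi$ [2, 4], with $\chi$ the susceptibility.

Given a weight $A\in\mathbb R$, we assign to any spiking system a *virtual voltage*

$$v=Au-z,\qquad \dot v=-v+A\eta-x. \tag{5}$$

It need not correspond to any variable inside the system. Nevertheless, its mean and variance are known from the three numbers,

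$$\langle v\rangle=Am-r,\qquad \operatorname{Var}v=F-AG+\tfrac12A^2\sigma^2. \tag{6}$$

Paths are right-continuous. At a given instant we first apply the input jump and then subtract the output spikes one by one. We write $v_i^-$ for the voltage just before spike $i$ is subtracted, and say that the spike is fired at this voltage.

A spiking system is an *LIF neuron with weight $A$ and threshold $\theta\in\mathbb R$* if, almost surely,

$$v(t)\le\theta\ \text{ for all }t,\qquad v_i^-\ge\theta\ \text{ for all }i. \tag{7}$$

In the usual notation, voltage is measured from the resting level $\mu$ in units of $v_T-v_R$, so that $\theta=(v_T-\mu)/(v_T-v_R)$. The reset is the subtractive term used in [1, 4]. It equals the reset to a fixed voltage whenever $A\eta$ has no upward jumps.

We will show that LIF neurons, and only they, minimize $\operatorname{Var}v$ at given rate. Below, $A$ and $\theta$ are fixed, and $c$ denotes finite constants that may change from line to line.

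### A. Ordering of spike trains

Let $Y_t=A\int_{(0,t]}ds\,e^{s-t}\eta(s)$. Starting from the voltage $w$ at time zero, the *free voltage* without spikes is $we^{-t}+Y_t$. We denote by $N_w(t)$ the count in $[0,t]$ of the train that starts from $w$ and follows the *LIF rule*: fire whenever $v\ge\theta$.

**Lemma 1.** *For every realization of the input:*

1. *A train that starts at or below $w$ and fires only at voltages $\ge\theta$ has count at most $N_w$. In particular, $N_w$ is nondecreasing in $w$.*
2. *$N_w\le1+N_{w-1}$, with equality if $w\ge\theta$.*
3. *A train that starts strictly above $w$ and keeps $v\le\theta$ has count at least $N_w$.*
4. *A train that fires only at voltages $\ge\theta$ has at most $e\,(y_{\max}-\theta+1)^+$ spikes in an interval of unit length, where $y_{\max}$ is the supremum of the free voltage on that interval.*

*Proof.* We reduce all spikes to passage times of one path; a related device appears in [14]. Put $B_t=e^t(Y_t-\theta)$ and $\ell_n=-w+\sum_{j\le n}e^{t_j}$. After $n$ spikes, $v-\theta=e^{-t}(B_t-\ell_n)$. The LIF rule is therefore the iteration

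$$t_{n+1}=t_*(\ell_n),\qquad \ell_{n+1}=\ell_n+e^{t_*(\ell_n)},\qquad t_*(\ell)=\inf\{t\ge0:B_t\ge\ell\}, \tag{8}$$

and $t_*$ is nondecreasing. Primes will refer to the competing train.

In item 1 we have $\ell_0'\ge\ell_0$ and $t'_{n+1}\ge t_*(\ell'_n)$, so $t_n'\ge t_n$ by induction.

In item 2 we have $\ell_1(w)\ge1-w=\ell_0(w-1)$, so $t_{n+1}(w)\ge t_n(w-1)$. If $w\ge\theta$, then $t_1(w)=0$ and these are equalities.

In item 3, suppose that $t_n'\le t_n$ and $\ell_n'<\ell_n$. Without a further spike, the competing voltage would exceed $\theta$ at $t_{n+1}$. Thus $t'_{n+1}\le t_{n+1}$, and the induction continues.

In item 4, the voltage after the last spike in the interval is at least $\theta-1$. At that time, each spike in the interval lowers it by at least $1/e$. ∎

We measure counts by the norm $\|f\|=\int_0^\infty dt\,e^{-t}|f(t)|$. It compares two trains spike by spike, since $\|N-N'\|=\sum_n|e^{-t_n}-e^{-t_n'}|$. The central object is

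$$p(w)=\langle\|N_w\|\rangle=\Big\langle\sum_ne^{-t_n(w)}\Big\rangle. \tag{9}$$

By Doob's inequality, the suprema of $|Y|$ over unit intervals have uniformly bounded second moments. Lemma 1 thus shows that $p$ is nondecreasing and that $0\le p(w)\le c(1+w^+)$.

Now consider two ways of disobeying the LIF rule at voltage $w$, after which the rule is resumed.

A *forced spike* replaces $N_w$ by $1+N_{w-1}$. By item 2, this change is nonnegative at all times. Its mean norm is

$$b(w)=1+p(w-1)-p(w)\in[0,1]. \tag{10}$$

We have $b(w)=0$ for $w\ge\theta$. For $w<\theta$ we have $b(w)>0$, because the first spike of $N_w$ occurs at a positive time.

A *forced pause* forbids spikes during $[0,h)$. By item 1, this change is nonpositive at all times. Its mean norm is

$$q_h(w)=p(w)-e^{-h}\langle p(e^{-h}w+Y_h)\rangle\ge0. \tag{11}$$

For $w\ge\theta$ we have $q_h(w)\ge1-e^{-h}$, because then $N_w\ge1$ on $[0,h)$.

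### B. Cost of early and late spikes

We define the costs of firing early and of firing late by

$$\mathcal E(w)=\int_w^\infty dy\,b(y),\qquad \mathcal L_h(w)=\int_{-\infty}^w dy\,q_h(y). \tag{12}$$

The function $\mathcal E$ is 1-Lipschitz, positive below $\theta$, and zero elsewhere. The function $\mathcal L_h$ is nondecreasing and at least $(1-e^{-h})(w-\theta)^+$. We need two technical facts, proved in Apps. A and B.

**Lemma 2.** *$\mathcal L_h$ is finite for $0<h\le1$. For every LIF neuron with weight $A$ and threshold $\theta$, $\langle\mathcal L_h(v(0))\rangle=o(h)$ as $h\to0$.*

**Lemma 3.** *(a) For every $A$ and $\theta$ there is an LIF neuron. All such neurons have the rate $r(\theta)=\lim_{T\to\infty}\langle N_0(T)\rangle/T$. At fixed $A$, this rate takes every positive value as $\theta$ varies.*

*(b) Every sequence of spiking systems with common rate $r$ and bounded $F$ has a subsequence that converges in law, together with $(u(0),z(0))$, to a spiking system. The limit has rate $r$, $G=\lim G_k$, and $F\le\liminf F_k$.*

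Let $W(w)=\int_0^wdy\,p(y)$ and $U(w)=w^2/2-\gamma w-W(w)$. The function $U$ grows at most quadratically. The difference $U(w-1)-U(w)$ has derivative $-b(w)$ almost everywhere. We choose the constant $\gamma$ such that this difference vanishes at $\theta$, which gives

$$U(w-1)-U(w)=\mathcal E(w). \tag{13}$$

Likewise, $W(w)-\langle W(e^{-h}w+Y_h)\rangle$ is an antiderivative of $q_h$. Hence there are constants $\alpha_h,\beta_h$ with

$$\langle U(e^{-h}w+Y_h)\rangle-U(w)=-\tfrac12(1-e^{-2h})w^2+\alpha_hw+\beta_h+\mathcal L_h(w). \tag{14}$$

Take any spiking system, and let $1/h$ be an integer. Round every spike time up to the grid $h\mathbb Z$, and mark quantities of the rounded train by a tilde. Its voltage is stationary on the grid and satisfies

$$\tilde v(h)=e^{-h}\tilde v(0)+Y_h-N(h),\qquad 0\le v(0)-\tilde v(0)\le(e^h-1)z(0). \tag{15}$$

By causality, $Y_h$ is independent of $\tilde v(0)$. The mean $\langle\tilde v(0)\rangle=Am-rh/(1-e^{-h})$ depends on the system only through $r$.

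We insert Eqs. (13) and (14) into $\langle U(\tilde v(h))\rangle=\langle U(\tilde v(0))\rangle$ and obtain the exact identity

$$\frac{1-e^{-2h}}{2h}\operatorname{Var}\tilde v(0)=C_h(r)+\Delta_h,\qquad \Delta_h=\frac1h\langle\mathcal L_h(\tilde v(0))\rangle+\Big\langle\sum_{0<t_i\le1}\mathcal E(\tilde v_i^-)\Big\rangle. \tag{16}$$

Here $C_h(r)$ is the same for all systems of rate $r$, and we have used stationarity to extend the sum from one time step to a unit interval.

Now let $h\to0$. By Eq. (15), the left-hand side tends to $\operatorname{Var}v$. By right-continuity of $u$, we have $\tilde v_i^-\to v_i^-$. The sum in Eq. (16) is dominated by the integrable variable $cN(1)[1+\sup_{[0,1]}|u|+z(0)+N(1)]$, so its mean converges as well.

For an LIF neuron with threshold $\theta$, the limit of the sum is zero. The first term of $\Delta_h$ also tends to zero, by Lemma 2 and $\tilde v(0)\le v(0)$. Subtracting Eq. (16) for this neuron from Eq. (16) for any system of the same rate, we find

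$$\operatorname{Var}v-\operatorname{Var}v_{\rm LIF}=\lim_{h\to0}\Delta_h\ \ge\ \langle(v(0)-\theta)^+\rangle+\Big\langle\sum_{0<t_i\le1}\mathcal E(v_i^-)\Big\rangle. \tag{17}$$

The right-hand side is nonnegative. By stationarity and right-continuity, it vanishes only if Eq. (7) holds. Conversely, Eq. (7) implies $\Delta_h\to0$, as we just saw. Together with Lemma 3(a), this proves the main result.

**Theorem 1 (FRI).** *Let the input be given by Eq. (1), and let $A\in\mathbb R$ and $r>0$. Choose any LIF neuron with weight $A$ and rate $r$. Let $\theta$ be its threshold and $V_A(r)$ its voltage variance. Then every spiking system of rate $r$ satisfies*

$$\Delta\equiv F-AG+\tfrac12A^2\sigma^2-V_A(r)\ \ge\ 0. \tag{18}$$

*Equality holds if and only if the system is an LIF neuron with weight $A$ and threshold $\theta$.*

In particular, $V_A(r)$ does not depend on the choice of the neuron. For elementary input, Eq. (18) involves only output statistics:

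$$\int\frac{d\omega}{2\pi}\,\frac{\big[S_x(\omega)-\sigma^2|\chi(\omega)|^2\big]+\sigma^2|\chi(\omega)-A|^2}{1+\omega^2}\ \ge\ V_A(r). \tag{19}$$

The finite-frequency inequality [6] states that the square bracket is nonnegative at each frequency. It gives zero as a lower bound for this integral. Equation (19) gives the exact minimum for a spike train. By Eq. (5), $V_A(r)$ vanishes only if the neuron is a pure *relay*, $x=A\eta$.

### C. Extension: rigidity

Equation (7) leaves open what happens if the voltage touches the threshold exactly. It also leaves open whether there are several stationary states. Both issues can be removed.

Let $\Delta=0$. If $V_A(r)=0$, the system is the relay. Otherwise, the law of $w=v(0)$ has no atoms (App. C1). Lemma 1 gives $N_{w-\varepsilon}\le N\le N_w$ for every $\varepsilon>0$. Since $w$ is independent of the later input,

$$\langle\|N_w-N\|\rangle\le\langle p(w)-p(w-\varepsilon)\rangle. \tag{20}$$

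The monotone function $p$ has countably many discontinuities, so the right-hand side vanishes as $\varepsilon\to0$. Thus $v$ is a stationary version of the Markov process defined by the LIF rule. All such versions have the same law (App. C2). We conclude:

**Theorem 2 (rigidity).** *Suppose that a spiking system has the same $r>0$, $F$, and $G$ as an LIF neuron with the same input, Eq. (1). Then the two have the same joint law of input and output. Moreover, almost surely $N=N_{v(0)}$, unless the neuron is the relay, in which case $x=A\eta$.*

For elementary input, a system that matches the rate, spectrum, and susceptibility of an LIF neuron therefore matches its response functions of all orders. It also has the same output law under every bounded modulation of finite duration, because the modulated input law is absolutely continuous with respect to the spontaneous one. Given the past input and output, internal noise has no influence on its future spikes.

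Spiking systems in general do not have this property. For unit-amplitude Poisson input, one may keep each event with probability $1/2$ and add independent Poisson events of intensity $\lambda/2$. Alternatively, one fair coin may decide whether the output is $\eta$ or an independent copy of it. These two different systems both have $r=\lambda$, $S_x\equiv\lambda$, and $\chi\equiv1/2$.

### D. Extension: approximate equality

A measured deficit will not vanish exactly, so we ask what a small $\Delta$ implies. Fix a horizon $T$, and let $\|\cdot\|_T$ be the norm restricted to $[0,T]$. Put $n=\lceil T/h\rceil$ and $\tilde w=\tilde v(0)$.

Regard the rounded train as starting from $\tilde w+s$, which raises its voltage by $se^{-t}$. We transform $N_{\tilde w+s}$ step by step into a train that agrees with $\tilde N$ on $[0,nh)$. For each time step we first force a pause, and then force the spikes that $\tilde N$ has at the end of the step. Every intermediate train follows the LIF rule after its last forced action.

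Forced spikes can only raise the count, and forced pauses can only lower it. By causality, the conditional mean norms of these changes are given by Eqs. (10) and (11), discounted to the time of the action. Using the shifts $s$ and $-s$, respectively, we obtain

$$\big\langle\|(\tilde N-N_{\tilde w+s})^+\|_T\big\rangle\le\Big\langle\sum_{0<\tilde t_i\le nh}e^{-\tilde t_i}\,b\big(\tilde v_i^-+se^{-\tilde t_i}\big)\Big\rangle,$$

$$\big\langle\|(N_{\tilde w-s}-\tilde N)^+\|_T\big\rangle\le\sum_{k=0}^{n-1}\Big\langle e^{-kh}\,q_h\big(\tilde v(kh)-se^{-kh}\big)\Big\rangle. \tag{21}$$

Integration over $s>0$ turns the right-hand sides into the costs in Eq. (12), whose sum is $nh\Delta_h$. The left-hand sides are nonincreasing in $s$. Their sum is therefore at most $nh\Delta_h/s$ for each $s>0$.

Take $s<\varepsilon$ and let $h\to0$. Then $\tilde N(t)\to N(t)$ for almost every $t$, and eventually $|\tilde w-v(0)|<\varepsilon-s$. Fatou's lemma, Eq. (17), and the limit $s\uparrow\varepsilon$ give the first bound below. The second follows from $N_{w-\varepsilon}\le N_w\le N_{w+\varepsilon}$.

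**Theorem 3 (stability).** *In the setting of Theorem 1, let $w=v(0)$. For all $T,\varepsilon>0$,*

$$\big\langle\|(N-N_{w+\varepsilon})^+\|_T+\|(N_{w-\varepsilon}-N)^+\|_T\big\rangle\le\frac{T\Delta}{\varepsilon}, \tag{22}$$

$$\big\langle\|N-N_w\|_T\big\rangle\le\frac{T\Delta}{\varepsilon}+\big\langle p(w+\varepsilon)-p(w-\varepsilon)\big\rangle. \tag{23}$$

If $V_A(r)>0$, the left-hand side of Eq. (23) tends to zero with $\Delta$, uniformly over all systems of rate $r$. Indeed, along any sequence with $\Delta\to0$, the values of $F$ are bounded. By Lemma 3(b) and Sec. II C, $w$ then converges in law to the atomless voltage of the LIF neuron. It remains to let $\varepsilon\to0$ after this limit.

## III. Applications of the FRI

### A. Gaussian white noise

For purely Gaussian input and $A\ne0$, all quantities are explicit. Define

$$\psi(w)=\int_0^\infty ds\,e^{ws-A^2Ds^2/2}. \tag{24}$$

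This function is positive, increasing, and convex. It satisfies $A^2D\psi'-w\psi=1$, and hence $A^2D\psi''-w\psi'=\psi$. Siegert's formula [15] for the rate reads $1/r=\int_{\theta-1}^\theta dw\,\psi(w)$. It defines a smooth function $\theta_A(r)$ with negative derivative.

Each spike lowers $v^2$ by $2\theta-1$. The stationary balance $2\langle v^2\rangle=2A^2D-r(2\theta-1)$ gives $V_A(r)=A^2D-r(\theta+r-\tfrac12)$. Thus every spiking system with positive rate satisfies

$$2DA\,\hat\chi\ \le\ \int\frac{d\omega}{2\pi}\frac{S_x(\omega)}{1+\omega^2}+r\Big[\theta_A(r)+r-\frac12\Big]\qquad\text{for all }A\neq0. \tag{25}$$

Equality singles out the standard white-noise-driven LIF neuron with fixed reset.

For $w\le\theta$, optional stopping gives $\langle e^{-t_1(w)}\rangle=\psi(w)/\psi(\theta)$. Summing over the subsequent intervals yields $p(w)=\psi(w)/[\psi(\theta)-\psi(\theta-1)]$. Above threshold, $p(w)=1+p(w-1)$. So $p$ is Lipschitz with constant $\kappa=\psi'(\theta)/[\psi(\theta)-\psi(\theta-1)]$, and optimizing Eq. (23) over $\varepsilon$ gives

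$$\big\langle\|N-N_{v(0)}\|_T\big\rangle\le\sqrt{8\kappa T\Delta}. \tag{26}$$

The exponent $1/2$ cannot be improved. Let a fair coin choose between the LIF neurons with weight $A$ and rates $r\pm\varepsilon$. This system has rate $r$ and deficit

$$\Delta=\tfrac12[V_A(r+\varepsilon)+V_A(r-\varepsilon)]-V_A(r)+\varepsilon^2=O(\varepsilon^2).$$

The threshold $\theta'$ of the slower neuron exceeds $\theta$ by an amount of order $\varepsilon$. With probability bounded away from zero, its free voltage reaches $\theta$ from below before time $T/2$. From there it falls to $\theta-1$ before reaching $\theta'$ with probability of order $\varepsilon$. It then stays below $\theta$ for a time $T$ with a fixed positive probability. On this event, $N=0$ and $N_{v(0)}\ge1$ throughout $[T/2,T]$. The left-hand side of Eq. (26) is therefore at least of order $\varepsilon$.

### B. Particle counter

Consider unit-amplitude Poisson input and a counter that reports every second particle, with uniformly random parity. For $A=1/2$, its virtual voltage is the alternating sum $v(t)=\frac12\sum_{s_j\le t}\pm e^{s_j-t}$, so $|v|\le1/2$. The counter is thus an LIF neuron with $\theta=1/2$.

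The alternating train has autocorrelation $\lambda\delta(\tau)-\lambda^2e^{-2\lambda|\tau|}$, which gives $V_{1/2}(\lambda/2)=\lambda/[8(1+2\lambda)]$. Every spiking system with output rate $\lambda/2$ therefore obeys

$$F\ \ge\ \frac\lambda2\,\hat\chi-\frac{\lambda^2}{4+8\lambda}, \tag{27}$$

and only this counter attains equality. For comparison, a detector that reports each particle independently with probability $1/2$ has $\hat\chi=1/2$ and $F=\lambda/4$. Its deficit is $\lambda^2/(4+8\lambda)$.

The example also shows why $v(0)$ appears in Theorem 2. The even and the odd events are two possible outputs for the same input.

## IV. Further variants of the FRI

### A. All attainable fluctuations and responses

We now take elementary input, fix $r>0$, and determine the set of attainable pairs $(\hat\chi,F)$.

This set is convex, since two systems of equal rate can be mixed by an independent coin. It also contains every point above one of its points. To see this, replace $x$ by $nx$ with probability $1/n$ and by silence otherwise. This preserves $r$ and $\hat\chi$ and multiplies $\langle z^2\rangle$ by $n$.

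Next we find the range $I$ of $\hat\chi$. Let $J$ be a bounded interval with $P(u\in J)>0$. Let the output be conditionally Poissonian with intensity $r\,\mathbb 1_{u(t)\in J}/P(u\in J)$. For $t<0$, the conditional mean of $u(0)-m$ given the past at time $t$ is $e^t[u(t)-m]$. Hence this system has $G=r[\langle u\mid u\in J\rangle-m]$.

For Gaussian input, $u$ has full support, so $I=\mathbb R$. For Poisson input, its support is $[0,\infty)$, so $I\supset(-r,\infty)$. No other values occur in this case. In $\langle z(0)u(0)\rangle$, the pairs in which the input event is strictly later than the output spike contribute $\lambda r/2$, by causality. The remaining pairs contribute a positive amount. Thus $G>-\lambda r$.

By Lemma 3(b), the smallest $F$ at given $\hat\chi\in I$ is attained. This minimum is a finite convex function on an open interval, so at each point it has a supporting line. Write its slope as $\sigma^2A$. A system at this point minimizes $F-AG$ among all systems of rate $r$, and by Theorem 1 it has $\Delta=0$ for this $A$. We have proved:

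**Theorem 4 (attainable region).** *Let $r>0$. Put $I=(-r,\infty)$ for unit-amplitude Poisson input and $I=\mathbb R$ for Gaussian input. A pair $(\hat\chi,F)$ is realized by a spiking system of rate $r$ if and only if $\hat\chi\in I$ and*

$$F\ \ge\ \max_{A\in\mathbb R}\Big[\sigma^2\big(A\hat\chi-\tfrac12A^2\big)+V_A(r)\Big]. \tag{28}$$

*The systems that attain equality are exactly the LIF neurons of rate $r$.*

### B. Several channels and random amplitudes

Theorems 1–3 hold for the general input in Eq. (1). Only the expression of $G$ by response functions changes.

For independent Poisson channels with intensities $\lambda_k$ and weights $a_k$ of either sign, plus Gaussian noise, we apply Eq. (4) to each channel and find

$$G=\sum_k a_k\lambda_k\,\hat\chi_k+2D\,\hat\chi_0. \tag{29}$$

Here $\hat\chi_k$ refers to a modulation of $\lambda_k$, and $\hat\chi_0$ to a modulation of the mean of the Gaussian noise.

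For pure shot noise with exponentially distributed amplitudes of mean $\bar a$, the marked CRR of [4] gives $G=\lambda\bar a\,\hat\chi+\bar a^2\hat\chi_{\bar a}$, where $\hat\chi_{\bar a}$ refers to a modulation of $\bar a$. In both cases the FRI can be tested without recording the input or a voltage.

## V. Summary and outlook

We derived a sharp inequality between the rate, the fluctuations, and the response of causal, stationary spiking systems with white input and finite second moments. Its equality cases are the LIF neurons of Eq. (7). For these neurons, three numbers determine the entire joint law of input and output, and the deficit in the inequality bounds deviations of individual spikes. For elementary input, the LIF neurons form the whole lower boundary of the attainable region.

Neurons with synaptic filters, refractory periods, adaptation, or a fixed reset that discards an overshoot also obey the FRI, provided they are spiking systems in the sense of Sec. II. We have not shown that their own spectra and susceptibilities determine them. Whiteness of the input is essential to our proof, because it makes $p$ a function of the voltage alone. The corresponding questions for colored input, and the statistical cost of estimating $\Delta$ from a finite recording, remain open.

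## Appendix A: Cost of a short pause

Here we prove Lemma 2.

*Atoms.* For any spiking system, the law of $v(0)$ can have an atom only at zero, and only if $A^2D=0$. If $A^2D>0$, then $v$ is a semimartingale with continuous quadratic variation $2A^2Dt$. By the occupation-time formula [16], it spends zero time at any given level. If $A^2D=0$, then $v$ decays exponentially between locally finitely many jumps, so it spends zero time at any nonzero level.

*Basic estimate.* Let $h\le1$ and $w\le\theta$. Let $n$ be the number of spikes of $N_w$ in $[0,h)$, and put

$$y=e^{-h}w+Y_h,\qquad M=\sup_{t\le h}|Y_t|,\qquad d=\sup_{t\le h}(Y_t-Y_h).$$

Restarting the neuron at time $h$ gives $p(w)\le\langle n+e^{-h}p(y-ne^{-h})\rangle$.

If $n\ge1$, the free voltage has reached $\theta$. Together with Lemma 1, item 4, this implies $|w|+n\le c(1+M)$. With this constant, put $\rho=d+ch(1+M)$. At the last of the $n$ spikes the free voltage is at least $\theta+(n-1)e^{-h}$, so $y+\rho\ge\theta+n-1$. Applying Lemma 1, item 2, $n$ times and using $\rho\ge nh$, we find

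$$p(y+\rho)=n+p(y+\rho-n)\ge n+p(y-ne^{-h}).$$

Therefore

$$q_h(w)\le\Big\langle\mathbb 1_{n\ge1}\big\{nh+e^{-h}[p(y+\rho)-p(y)]\big\}\Big\rangle. \tag{A1}$$

We integrate over $w<w_0$ at fixed input, where $w_0\le\theta$. The shift $\rho$ does not depend on $w$, and $\int_{-\infty}^{y_0}dy\,[p(y+\rho)-p(y)]\le\rho\,p(y_0+\rho)$. The growth bound on $p$ then gives

$$\mathcal L_h(w_0)\le c\,\big\langle\mathbb 1_H\,(1+M)\,[d+h(1+M)]\big\rangle, \tag{A2}$$

where $H$ is the event that some initial voltage $w<w_0$ leads to a spike before $h$. Since $d\le2M$ and $q_h\le p$, this proves that $\mathcal L_h$ is finite everywhere.

*Pointwise limit.* Let $g$ be the supremum on $[0,h]$ of the absolute value of the Gaussian part of $Y$. Let $J_\pm$ be the summed absolute sizes of its upward and downward jumps in $(0,h]$. These three variables are independent, and

$$M\le g+J_++J_-,\qquad d\le2g+hJ_++J_-.$$

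The quantities $\langle g^2\rangle$, $\langle J_\pm\rangle$, $\langle J_\pm^2\rangle$, and $P(J_+>0)$ are all $O(h)$.

For $w_0<\theta$ and small $h$, the event $H$ requires $g\ge(\theta-w_0)/2$ or $J_+>0$. By the Gaussian tail bound, the contribution of the first event to Eq. (A2) decays faster than any power of $h$. By independence, the second contributes $O(h^{3/2})$. Thus $\mathcal L_h(w_0)=o(h)$. The same holds for $w_0=\theta$ if $\theta=0$ and $A^2D=0$, since then $H$ requires $J_+>0$.

*Domination.* The monotone function $p$ is differentiable almost everywhere. At such a point $w$, its linear growth implies $|W(y)-W(w)-p(w)(y-w)|\le c(y-w)^2$ for all $y$. Hence $\langle W(e^{-h}w+Y_h)\rangle-W(w)=O(h)$. For two such points $w_1<\theta<w_2$, it follows that $\mathcal L_h(w_2)-\mathcal L_h(w_1)=O(h)$. Consequently $\mathcal L_h(\theta)=O(h)$.

An LIF neuron has $v(0)\le\theta$, and equality has positive probability only if $\theta=0$ and $A^2D=0$. So $\mathcal L_h(v(0))/h$ is bounded and tends to zero almost surely. Dominated convergence completes the proof. ∎

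## Appendix B: Existence of stationary neurons

Here we prove Lemma 3.

*Compactness.* Consider causal pairs $(\eta_k,x_k)$ with the given input law, whose spike counts in unit intervals have uniformly bounded second moments. We represent the input by $u_k$ in the Skorokhod topology, and the output as a measure in the vague topology. The pairs are tight, so a subsequence converges in law.

In the limit, the input after $t$ remains independent of the history strictly before $t$, as follows by testing with bounded continuous functions. Letting $t\downarrow s$ gives causality at any time $s$.

Suppose that the limit is stationary. Then it has almost surely no spike at time zero, and the moment bound controls the remote past uniformly. Thus $(u_k(0),z_k(0))$ converges jointly with the paths. The variables $z_k(0)$ are bounded in $L^2$, and $u_k(0)$ has a fixed square-integrable law. Therefore $z_k(0)$ and $z_k(0)u_k(0)$ are uniformly integrable. With Fatou's lemma for $z_k(0)^2$, this proves part (b).

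*Existence.* Let $x_k$ be silent until an independent time that is uniform in $[-2k,-k]$, and let it follow the LIF rule afterwards. Lemma 1, item 4, gives the moment bound, with free voltage $Au_k$. A time shift by $t$ changes the law by at most $|t|/k$ in total variation. Hence any limit is a spiking system, and it satisfies $v\le\theta$.

To check the second condition in Eq. (7), realize the convergence almost surely. Let $t\in(0,1)$ be a spike time of the limit, and let $t^{(k)}\to t$ be the last of the spikes approximating it. Then $z_k(t^{(k)})\to z(t)$ and $v_k(t^{(k)})\ge\theta-1$. We also have $u_k(t^{(k)})\to u(t)$, unless the input jumps at $t$ and $t^{(k)}$ strictly precedes the corresponding jump.

By causality, the probability that a spike of $x_k$ in $[0,1]$ is followed by a strictly later input event within time $\varepsilon$ is at most $c\varepsilon$. By Fatou's lemma, there are almost surely an $\varepsilon>0$ and a subsequence for which this does not happen. Along it we obtain $v(t)\ge\theta-1$. Thus all spikes at time $t$ are fired at voltages $\ge\theta$.

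*Rates.* For any LIF neuron, items 1–3 of Lemma 1 give $|N-N_0|\le|v(0)|+2$. Therefore

$$|rT-\langle N_0(T)\rangle|\le|A|\langle|u|\rangle+r+2, \tag{B1}$$

which identifies the rate. Equations (6) and (7) and item 4 give

$$Am-\theta\ \le\ r(\theta)\ \le\ e\,\Big\langle\big(\sup_{[0,1]}Au-\theta+1\big)^+\Big\rangle. \tag{B2}$$

So $r(\theta)$ is locally bounded, diverges as $\theta\to-\infty$, and vanishes as $\theta\to\infty$.

It remains to show continuity. Let $0<\varepsilon\le e^{-T}$, and let $N_0'$ be the count for threshold $\theta+\varepsilon$. Item 1 gives $N_0'\le N_0$. If the train $N_{-1}$ is regarded as starting from zero, its voltage is raised by at least $\varepsilon$ on $[0,T]$. Hence $N_0'\ge N_{-1}\ge N_0-1$ on this interval. By Eq. (B1), $|r(\theta+\varepsilon)-r(\theta)|\le c/T$, locally uniformly in $\theta$. The intermediate value theorem completes the proof. ∎

## Appendix C: Uniqueness of the stationary state

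Throughout, we consider LIF neurons with $r>0$ and $V_A(r)>0$.

### 1. Absence of atoms

By App. A, we only need to exclude an atom at zero when $A^2D=0$. We first show that the voltage almost surely never enters zero from a nonzero value.

By causality, entrances at input events occur at a rate of at most

$$\lambda\,P\big(v(0)\ne0,\ v(0)+Aa\in\{0,1,2,\dots\}\big),$$

where $a$ is independent of $v(0)$. This vanishes because there are no atoms away from zero. A spike without an input event moves the voltage from $\theta$ to $\theta-1$, so it could lead to zero only for $\theta=1$. But a positive voltage decreases between jumps and would have exceeded $\theta$ just before.

By stationarity, there are no exits from zero either. On the event $v(0)=0$ we thus have $v\equiv0$ and $x=A\eta$. Suppose that this event has positive probability. It is independent of the later input, so $A\eta$ is almost surely a spike train. Since $|N-N_0|\le2$ on this event, that train has rate $r$. The relay is then a spiking system of rate $r$ with $\operatorname{Var}v=0$, which contradicts Theorem 1.

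### 2. Uniqueness

Suppose that two LIF neurons with the same $A$ and $\theta$ have different laws of $v(0)$. By Eq. (20), both laws are invariant under the LIF rule. So are the normalized positive and negative parts of their difference. These two parts are mutually singular, atomless, and square-integrable.

First let $A^2D>0$ or $\theta<0$. From any $w<\theta$, the voltage reaches the threshold continuously with positive probability and is reset to $\theta-1$. By the strong Markov property, every invariant law dominates a positive multiple of

$$\int_0^\infty dt\,e^{-t}\,P\big(v(t)\in\cdot\mid v(0)=\theta-1\big).$$

This contradicts mutual singularity.

Now let $A^2D=0$ and $\theta\ge0$. Between input events, the voltage relaxes toward zero without firing. An invariant law that charges the positive half-line therefore dominates a measure with positive density on some interval $(0,\varepsilon)$. The same holds on the negative side. The two singular laws must thus live on opposite sides of zero, and so have different means. However, averaging Eq. (5) and using $|N_w-N_0|\le|w|+1$ shows that both have mean $Am-r(\theta)$, a contradiction.

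The law of $v(0)$ is therefore unique. Together with $N=N_{v(0)}$, causality, and stationarity, it determines the joint law of input and output. ∎
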